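# LEAD TIME: TOLERANCE LIMITS FOR EXPOSURE-MATCHED STRESS TESTS ON FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive stress test is comparable with independent scheduling only if its interventions have nearly the same law. The SameShock audit certifies this from $n$ nominal paths. To keep a fixed gain in failure risk, it needs a total-variation tolerance of order at least $n^{-1/2}$. We determine how small the tolerance can be when the nominal process is an unknown time-homogeneous Markov chain on a fixed finite state space, and a fixed intervention window opens after a lead time $L$. The audit must be valid, with fixed confidence, on every admitted kernel. It must also keep a fixed fraction, below one, of the optimal matched gain at a given irreducible, aperiodic, non-terminating chain. For all large $L$ and all $n\ge0$, the least tolerance is $(2+nL)^{-\Theta(L)}$ if termination is excluded in advance. If terminating kernels are admitted, it is $(2+nL)^{-\Theta(\sqrt L)}$ for matching scheduled time, and $\Theta(1/((n+1)L))$ for matching time and activity jointly. With no audit data, tolerance $\epsilon$ therefore takes a lead time of order $\log(1/\epsilon)$, $\log^2(1/\epsilon)$ or $1/\epsilon$, respectively. If the target chain itself can terminate from every state, no auditor improves on $n^{-1/2}$ for the joint law. Constants depend on the chain, window, gain and confidence.

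## 1 INTRODUCTION

A tester waiting to disturb a warehouse controller first watches the warehouse operate. Suppose it prefers to strike at low stock. It can count how often stock has been low in the current episode and adjust its firing probability, so that the preference does not shift its schedule. Termination spoils this correction. Every earlier stock level is one that the system went on to survive, whereas the present level has passed no such test.

SameShock (Anonymous, 2026) compares adaptive testers under a contract on the joint law of scheduled time and pre-shock activity. It gives two results about unknown dynamics. An audit of $n$ nominal paths certifies the contract with confidence radii of order $n^{-1/2}$. An example with a decision at time zero shows that exact matching, for every calibration sample, can forbid state dependence (its Appendix A.7). Neither result says what a stressor can do with the history it observes before its first slot.

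We answer this question for finite time-homogeneous chains. The answer depends on the distinction that motivates the joint contract. Under time-only matching, a stressor can assign terminated episodes to slots in a way that cancels the bias on active episodes. Joint matching prohibits this cancellation.

There are three contributions. The first is a frozen stressor that corrects itself from its own past. Given a coarse model and a large lead time, it keeps any fixed fraction below one of the known-model gain, and its validity does not depend on the model being right. The second is a set of matching lower bounds against all auditors and all causal stressors. They hold at every irreducible, aperiodic, non-terminating target with positive matched gain (Table 1). The third shows that the rate $n^{-1/2}$ cannot be improved for the joint law when the target can terminate from every state.

Table 1: Limits at a non-terminating target, for large $L$ and a fixed chain, window, gain and confidence (Theorem 3).

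| Admitted kernels | Matched law | Least tolerance | Lead time needed if $n=0$ |
|---|---|---|---|
| Non-terminating | Either | $(2+nL)^{-\Theta(L)}$ | $\Theta(\log(1/\epsilon))$ |
| All | Time | $(2+nL)^{-\Theta(\sqrt L)}$ | $\Theta(\log^2(1/\epsilon))$ |
| All | Time and activity | $\Theta(1/((n+1)L))$ | $\Theta(1/\epsilon)$ |

## 2 Related Work

**Prescribed laws.** Distribution-constrained stopping assumes known dynamics (Bayraktar & Miller, 2019; Beiglböck et al., 2018). SameShock is the closest work. We take from it the contract, the validity criterion and the evaluation of stopping masses on unshocked paths. Its guarantee needs no Markov assumption, while our upper bounds do. Jiang et al. (2026) attain a prescribed attribute law by drawing and post-processing generator samples. Our deployed stressor sees only the episode under test.

**Calibration from dependent observations.** Barber & Pananjady (2025) sharply bound the coverage loss of split conformal prediction on mixing sequences. Denny & Wright (1978) and Palma (2006) study completeness of Markov transition counts. The counts and the initial state determine the last state, so completeness implies that exact matching permits no gain. Our first lower bound is a quantitative version of that consequence. The difference between the present and past states of a surviving chain is classical (Darroch & Seneta, 1965).

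**Bias cancellation.** Filters with quadratically spaced lags come from Güntürk's (2003) work on quantization. The square-root limit on the flatness of polynomials with bounded coefficients is due to Borwein et al. (1999), whose complex-analytic method we adapt. Bounded estimation of analytic functions follows the idea of Bernoulli factories (Nacu & Peres, 2005). Removing derivatives of a bias at a pilot estimate is higher-order Neyman orthogonality (Mackey et al., 2018; Bonhomme et al., 2024). We use these ideas to identify how much cancellation each contract permits when the output must remain a causal probability vector.

## 3 Contracts with a Lead Time

The nominal process $X_t$ starts at $x_0$. It has a finite set $\mathcal S$ of $S$ active states and one absorbing inactive state. Write $A_t=\mathbf 1\{X_t\in\mathcal S\}$. A *kernel* is a substochastic matrix $Q$ on $\mathcal S$, whose missing row mass is the termination probability. It is *conservative* if its rows sum to one. The norm $\|\cdot\|$ is the largest absolute entry.

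Fix offsets $\mathcal I\subseteq\{0,\dots,W\}$ and a strictly positive probability vector $q$ on them. The slots are $L+i$ for $i\in\mathcal I$, and $H=L+W$. A *stressor* is a vector of stopping masses $Z=(Z_i)$. It lies in the simplex on every path, and $Z_i$ depends only on $X_0,\dots,X_{L+i}$. Independent scheduling is $Z=q$. With $\xi=Z-q$, the total-variation errors of the two contracts are

$$D_{\rm time}(Z,Q)=\tfrac12\sum_i|\mathbb E_Q\xi_i|,\qquad D_{\rm joint}(Z,Q)=\tfrac12\sum_i\Big(|\mathbb E_Q\xi_iA_{L+i}|+|\mathbb E_Q\xi_i(1-A_{L+i})|\Big).$$

Let $g_i(x)\in[-1,1]$ be the change in failure probability caused by a shock at offset $i$ in state $x$. We hold $g$ fixed as $L$ varies, as when failure is assessed a fixed number of steps after the window. The gain over independent scheduling is

$$\Delta(Z,Q)=\sum_i\mathbb E_Q\big[\xi_iA_{L+i}\,g_i(X_{L+i})\big].$$

**Known-model benchmark.** Fix an irreducible, aperiodic, conservative kernel $P$ with stationary law $\pi$. Let $\Gamma$ be the largest gain of a causal rule $z(X_0,\dots,X_W)$ with $\mathbb Ez=q$ on a stationary window of $P$. Assume $\Gamma>0$. Fix $\gamma\in(0,\Gamma)$ and $\delta\in(0,1/10]$.

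**Auditors.** An auditor maps $n$ independent nominal paths $(X_0,\dots,X_H)$ to a stressor, which is then frozen. It may randomize and may be designed using $P$ and $g$.

- It is *valid* at tolerance $\epsilon$ if, under every admitted $Q$, its output has error at most $\epsilon$ with probability at least $1-\delta$.
- It is *powerful* if, under $P$, its output has gain at least $\gamma$ with probability at least $1-\delta$.

Let $\epsilon_{\rm time}$ and $\epsilon_{\rm joint}$ be the infimal tolerances of valid, powerful auditors when all kernels are admitted. Define $\epsilon_{\rm cons}$ by admitting only conservative kernels, on which the two contracts coincide.

The SameShock constraint limits total nonreference weight to $\epsilon/r_0$, where its reference radius satisfies $r_0\ge n^{-1/2}$. Whatever its library, that audit therefore needs $\epsilon\ge\gamma n^{-1/2}$ to be powerful.

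Throughout, $c,C,L_0$ are positive constants depending only on $P,\mathcal I,W,q,g,\gamma,\delta$. Their values may change between lines.

## 4 Matching with the Episode's Own Past

### 4.1 SEPARATING TERMINATION FROM MOTION

For a matrix $M$ and a nowhere-zero vector $h$, the Doob transform is $M^h(x,y)=M(x,y)h(y)/h(x)$. Write $M(\omega)$ for the product of the entries of $M$ along an active path $\omega$.

Let $F$ be a scalar or vector statistic of $X_0,\dots,X_H$. Let $F_s$ be its value on the path that is active through time $s$ and inactive afterwards, and set $F_{-1}=0$. Define the polynomial

$$B^F_y(M)=\sum_{s=0}^H\ \sum_{\omega=(x_0,\dots,x_s),\ x_s=y}(F_s-F_{s-1})(\omega)\,M(\omega).$$

**Proposition 1 (Transform identity).** *For complex $M$ and nowhere-zero $h$, we have $B_y^F(M^h)=B_y^F(M)h(y)/h(x_0)$. If $Q=M^h$ is a kernel, then*

$$\mathbb E_QF=\sum_yB^F_y(M)\,\frac{h(y)}{h(x_0)}.\tag{1}$$

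*Proof.* The factors of $h$ telescope along each path. Also $F=\sum_sA_s(F_s-F_{s-1})$, so $\mathbb E_QF=\sum_yB_y^F(Q)$. □

Every kernel near $P$ has the form $(\lambda K)^h$, where $K$ is conservative and $\lambda=\lambda(Q)$ is the Perron root. A surviving history mainly reveals $K$. The remaining bias must be cancelled without estimating $\lambda$ or $h$ from that history.

### 4.2 BUILDING A SELF-CORRECTING STRESSOR

Evaluate the optimal rule $z$ on the actual window and on earlier windows of the same episode. Combine its deviations from $q$, giving weight $a_k$ to the window that starts at $L-k$. Up to a mixing remainder, the mean of this combination is a bounded multiple of

$$a(\lambda)=\sum_ka_k\lambda^{L-k}.$$

Given an integer $k_0>W$, call the real filter $a$ *admissible* if $a_0=1$, its other coefficients are supported on $k_0<k\le L/2$, and

$$\sum_{k\ge1}|a_k|\le17,\qquad\max_{k\ge1}|a_k|\le17/k_0.$$

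For $L\ge4k_0$, put $J=\lfloor\sqrt{L/(4k_0)}\rfloor$. Appendix A.2 constructs an admissible filter such that, for all real $w$,

$$|a(e^{-w})|\le4\Big(\frac{|w|L}{2J}\Big)^{J}\max\{e^{-wL/2},e^{-wL}\}.\tag{2}$$

In particular, $a(1)=0$ and $|a|\le4e^{-J}$ on $[0,1]$.

Two obstacles remain. Adding the filtered deviations to $q$ can give negative masses, and the mixing remainder does not shrink with the audit size. The next result removes both.

**Proposition 2 (Local construction).** *There are an integer $k_0>W$ and a neighborhood $\mathcal U$ of $P$ among kernels with the following property. For every $L\ge L_0$, initial state, admissible filter $a$ and center $\widehat P\in\mathcal U$, there is a stressor $Z$ such that, for all $Q\in\mathcal U$,*

$$D_{\rm time}(Z,Q)\le C|a(\lambda(Q))|+\|Q-\widehat P\|^{cL},\qquad\Delta(Z,Q)\ge\frac{\gamma+\Gamma}{2}\,\mathbb P_Q(A_L=1).\tag{3}$$

The proof replaces the contribution of the earlier windows by a uniformly small estimate of its conditional mean. It then cancels the Taylor expansion of the remaining bias at $\widehat P$, using exponentially small weights on individual path prefixes (Appendix A.4).

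**The resulting auditor.** If $n\ge1$, check that no audit path terminates and that the empirical kernel $\widehat P$ is close to $P$. Return the stressor centered at $\widehat P$ if the check passes, and independent scheduling otherwise. If $n=0$, the stressor runs this check on the first half of its own lead time and uses $P$ as the center.

## 5 Attainable Tolerances

### 5.1 Non-terminating targets

**Theorem 3 (Three tolerance rates).** *In the setting of Section 3, let $L\ge L_0$, $n\ge0$ and $N=2+nL$. Then*

$$N^{-CL}\le\epsilon_{\rm cons}\le N^{-cL},\qquad N^{-C\sqrt L}\le\epsilon_{\rm time}\le N^{-c\sqrt L},\qquad\frac{c}{(n+1)L}\le\epsilon_{\rm joint}\le\frac{C}{(n+1)L}.$$

*One auditor attains all three upper bounds. It is powerful at every conservative kernel in a neighborhood of $P$ that does not depend on $n$ or $L$. For $n=0$, its output is a fixed stressor and its guarantees hold with certainty.*

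The upper bounds are proved in Appendix A.5 and the lower bounds in Appendix B.

**Why the contracts differ.** For $u\in[0,1]^{\mathcal S}$ and $\lambda\in(0,1]$, consider

$$Q_{\lambda,u}=(\lambda P)^h,\qquad h=\mathbf 1-(1-\lambda)u.\tag{4}$$

These kernels tilt the present state of a surviving episode by an amount of order $1-\lambda$. The joint contract records the effect of that tilt directly. Under the time contract, terminated episodes add lower powers of $\lambda$ to the bias. Their coefficients are bounded because stopping masses are probabilities, and this limits the order of cancellation to $O(\sqrt L)$.

### 5.2 Terminating targets

**Theorem 4 (The square-root barrier).** *Let $P^\circ$ be a kernel whose row sums are all below one. Measure power at $P^\circ$ instead of $P$, fix $L$, and let $n\to\infty$.*

1. *For any fixed positive required gain, $\epsilon_{\rm joint}=\Omega(n^{-1/2})$.*
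2. *Suppose $P^\circ$ lies in a sufficiently small neighborhood of $P$, $L\ge L_0$, and the required gain is $\gamma\,\mathbb P_{P^\circ}(A_L=1)$. Then $\epsilon_{\rm time}=O(n^{-c\sqrt L})$.*

*The implied constants may depend on $P^\circ$, $L$ and the required gain. The neighborhood and $c$ do not.*

At these targets, neither history dependence nor a different library improves the order of the SameShock tolerance. The time marginal alone still admits arbitrarily high polynomial rates as the lead time grows.

## 6 Discussion

The upper bounds need time homogeneity. If time-dependent kernels are admitted, each individual path is the law of a deterministic chain. A fixed stressor valid for all of them must then stay within total variation $\epsilon$ of $q$ on every path, so its gain is at most $2\epsilon$. The lower bounds persist in every larger model class.

The state space and window are fixed, and we do not determine the constants in the exponents. The required $L_0$ may be large. The SameShock experiments use time-dependent controllers or continuous states, with long windows, so we claim no numerical improvement on them. We count only nominal paths. A separate certificate for the realized gain can be obtained from intervention rollouts, as in that work, at a cost independent of $\epsilon$.

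## 7 Conclusion

On a finite homogeneous chain, pre-shock history can replace or amplify an exposure audit. At a non-terminating target with no audit data, the mere possibility of termination raises the necessary lead time from order $\log(1/\epsilon)$ to $\log^2(1/\epsilon)$. Including activity in the contract raises it to order $1/\epsilon$.

## REPRODUCIBILITY STATEMENT

All results are theoretical. Appendix A.1 states the standard tools used, and Appendices A and B contain the remaining proofs.

## AI USAGE STATEMENT

An AI system produced this manuscript and its proofs. The proofs have not been formally machine-checked.

## A Proofs of the upper bounds

### A.1 Standard tools

**Remez inequality** (Brudnyi & Ganzburg, 1973). Let $p$ be a real polynomial of degree at most $k$, and let $E$ be a subset of positive measure of a convex body $\mathcal K\subset\mathbb R^m$. Then

$$\sup_{\mathcal K}|p|\le(4m|\mathcal K|/|E|)^k\sup_E|p|.$$

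In particular, an affine function bounded by $\epsilon$ on a quarter of $[0,1]^{\mathcal S}$ has slopes of size at most $32S\epsilon$.

**Bernstein's lemma.** A polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $\varrho^k$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho$. We apply it one variable at a time. Suppose a polynomial has degree at most $L$ in each of a fixed number of variables and is $O(e^{-cL})$ on a fixed real box. Then it is $O(e^{-cL/2})$ on a fixed complex neighborhood of the box.

**Perturbation** (Kato, 1966, Chapter II). On a complex neighborhood of $P$, each matrix $M$ has a simple dominant eigenvalue $\lambda(M)$, a spectral projection $\Pi(M)$, and a right eigenvector $v$ normalized by $\pi v=1$. All three are holomorphic in $M$. For some $\rho\in(0,1)$, the modulus $|\lambda|$ exceeds $\rho$ by a fixed margin and

$$\|M^s-\lambda^s\Pi\|\le C\rho^s\qquad(s=0,1,\dots).\tag{5}$$

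The matrix $\overline M=\lambda^{-1}M^v$ has unit row sums, and $M=(\lambda\overline M)^{1/v}$. If $K$ has unit row sums, then $\lambda(K)=1$ and $v=\mathbf 1$, and we write $\Pi(K)=\mathbf 1\pi_K$.

For a kernel $Q$ near $P$ we also have

$$\|v-\mathbf 1\|\le C(1-\lambda).\tag{6}$$

Indeed, its left probability eigenvector $\nu$ is bounded below and satisfies $\nu(\mathbf 1-Q\mathbf 1)=1-\lambda$. Thus $Q$ is within $C(1-\lambda)$ of a conservative kernel, and $v$ is Lipschitz in $Q$.

**Successor lists.** Generate the chain from independent i.i.d. lists, one per state. The $k$th departure from $x$ uses the $k$th entry of list $x$, and several paths can use the lists consecutively. For conservative $K$ near $P$, a fixed power of $K$ has all entries bounded below. A Chernoff bound then gives a constant $c_0>0$ with the following property. Sufficiently long paths with $\ell$ transitions in total leave every state at least $\lfloor c_0\ell\rfloor$ times, except with probability $Ce^{-c\ell}$.

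### A.2 The filter

Take the nodes $y_j=1+j^2$ for $0\le j<J$. The Lagrange weights for extrapolation to zero are $l_j=\prod_{i\ne j}y_i/(y_i-y_j)$. Put $m=J-1$. Since $\prod_{i\ge1}(1+i^{-2})<4$, we have $\prod_jy_j\le4(m!)^2$.

The product $\prod_{i\ne j}|i^2-j^2|$ equals $(m!)^2$ for $j=0$. For $j\ge1$ it equals $(m-j)!(m+j)!/2\ge(m!)^2/2$. Hence $|l_j|\le8/(1+j^2)$ and $\sum_j|l_j|\le17$. Define

$$a(\lambda)=\lambda^L-\frac1{k_0}\sum_{b=k_0+1}^{2k_0}\sum_jl_j\lambda^{L-by_j}.$$

The lags satisfy $k_0<by_j\le2k_0J^2\le L/2$. For each $j$, at most one $b$ gives any particular lag. The filter is therefore admissible.

Apply the interpolation remainder formula at zero to $y\mapsto e^{-w(L-by)}$. The error is at most

$$\frac{(|w|b)^J\prod_jy_j}{J!}\max\{e^{-wL/2},e^{-wL}\}.$$

Now $\prod_jy_j/J!\le4J^J$ and $bJ\le L/(2J)$, which gives Equation 2. Maximizing over $w\ge0$ gives $4e^{-J}$. □

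### A.3 Bounded estimation from one path

Parametrize matrices with unit row sums by omitting, in each row, one entry at which $P$ is positive.

**Lemma 5.** *Fix $\varrho,\beta>0$. Let $f$ be holomorphic on the polydisc of radius $\varrho$ about $P$, real at real arguments, with zero-sum vector values and $\|f\|\le1$. For each large $\ell$, there is a real zero-sum statistic $\widehat f$ of an active path $X_0,\dots,X_\ell$ such that*

$$\|\widehat f-f(P)\|\le\beta\ \text{ on every such path},\qquad\|\mathbb E_K\widehat f-f(K)\|\le Ce^{-c\ell}$$

*for all conservative $K$ near $P$. The neighborhood and constants depend on $\varrho$ and $\beta$, but not on $f$.*

*Proof.* Write $f(K)=\sum_Ic_I(K-P)^I$, where $\|c_I\|\le\varrho^{-|I|}$. There are at most $S^{2i}$ multi-indices of degree $i$. Choose $\kappa>0$ with $\sum_{i\ge1}(S^2\kappa/\varrho)^i\le\beta$, and assume $\|K-P\|\le\kappa/2$. Put $m=\lfloor c_0\ell\rfloor$ and $i_*=\lfloor c_1m\rfloor$, where $c_1<1$ is chosen below.

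For $1\le|I|=i\le i_*$, take $i$ disjoint batches of $\lfloor m/i\rfloor$ positions from the first $m$ list positions. In each factor of $(K-P)^I$, replace the entry of $K$ by its empirical frequency in a different batch. The resulting product $U_I$ has mean $(K-P)^I$ and satisfies $|U_I|\le1$.

If $|U_I|>\kappa^i$, the arithmetic–geometric mean inequality shows that the average absolute error of the $i$ frequencies exceeds $\kappa/2$. The batches contain at least $m/2$ observations in total. Hoeffding's inequality and a union bound over the signs of the errors give

$$\mathbb P(|U_I|>\kappa^i)\le2^ie^{-m\kappa^2/4}.$$

Set $\widehat f=f(P)+\sum_{1\le|I|\le i_*}c_IU_I$ if the path reveals $m$ entries of every list and all $|U_I|\le\kappa^{|I|}$. Otherwise set $\widehat f=f(P)$. The pathwise bound follows from the choice of $\kappa$.

The unrestricted sum is bounded by $C^{i_*}$. The bias is therefore at most

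$$\beta2^{-i_*}+C^{i_*}\big(e^{-c\ell}+e^{-m\kappa^2/4}\big),$$

with constants independent of $c_1$. Choosing $c_1$ small completes the proof. □

### A.4 Proof of Proposition 2

Let $z$ attain $\Gamma$, and extend it causally to windows containing the inactive state. Choose $\beta\in(0,1)$ with $(1-\beta)\Gamma-\beta>(\gamma+\Gamma)/2$. Write $q_*=\min_iq_i$.

**Step 1: filter the earlier windows.** Define

$$\zeta^{(r)}=(1-\beta)A_r\big(z(X_r,\dots,X_{r+W})-q\big),\qquad Y=\sum_{k\ge1}a_k\zeta^{(L-k)}.$$

Since $k_0>W$, the statistic $Y$ is known at time $L$. Splitting paths at time $r$ gives $B_y^{\zeta^{(r)}}(M)=(M^r\Xi(M))(x_0,y)$, where $\Xi$ is a fixed polynomial matrix with vector entries. By Equation 5,

$$B_y^{\zeta^{(L)}+Y}(M)=a(\lambda(M))\,b_y(M)+O(\rho^{L/2}),\qquad b_y=(\Pi\Xi)(x_0,y),\tag{7}$$

uniformly on a complex neighborhood of $P$.

**Step 2: replace $Y$ by a small statistic.** For $L/2\le s\le L$ and $K$ with unit row sums, put

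$$\varphi_{s,y}(K)=\frac1{\pi_K(y)}\sum_{\omega=(x_0,\dots,x_s),\ x_s=y}Y_s(\omega)K(\omega).$$

Each window contributes $a_k$ times a product of at most two powers of $K$ and one of finitely many fixed polynomial matrices. These powers are uniformly bounded by Equation 5. Hence $\varphi_{s,y}$ is holomorphic and bounded on a fixed polydisc, uniformly in $s$, $L$, $k_0$ and $a$.

At $K=P$ it is small. Since $z$ is matched in stationarity, $\mathbb E_P\zeta^{(r)}=O(\rho^r)$. For $r+W\le s$, the Markov property then gives

$$\|\mathbb E_P[\zeta^{(r)}\mathbf 1\{X_s=y\}]\|\le C(\rho^r+\rho^{s-r-W}).$$

At most $W$ windows have $r\le s<r+W$, and windows with $r>s$ contribute zero. Summing gives $\|\varphi_{s,y}(P)\|\le C/k_0$. Fix $k_0$ so that this is at most $\beta q_*/4$.

Apply Lemma 5, after rescaling, with $\ell=\lfloor L/4\rfloor$. It gives statistics $\widehat\varphi_{s,y}$ of norm at most $\beta q_*/2$ and bias $O(e^{-cL})$. Let $\sigma$ be the last active time, capped at $L$. Set $\widehat Y=\widehat\varphi_{\sigma,X_\sigma}$ if $\sigma\ge L/2$, and $\widehat Y=0$ otherwise.

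Let $R=\widehat Y-Y$. For conservative $K$ near $P$, define the row vector $m_s(y)=\mathbb E_K[R_s\mathbf 1\{X_s=y\}]$. It vanishes for $s<L/2$. For $L/2\le s\le L$, mixing between times $\ell$ and $s$ gives

$$m_s(y)=\pi_K(y)\big(\mathbb E_K\widehat\varphi_{s,y}-\varphi_{s,y}(K)\big)+O(\rho^{L/4})=O(e^{-cL}).$$

Consequently, for $\lambda\in[1/2,1]$ and $K$ in a fixed box of conservative kernels containing $P$,

$$B^R(\lambda K)=\sum_{s\le L}\lambda^s(m_s-m_{s-1}K)=O(e^{-cL}).$$

Bernstein's lemma extends this bound to complex $(\lambda,K)$ near $(1,P)$. Proposition 1 and the identity $M=(\lambda\overline M)^{1/v}$ extend it to all complex $M$ near $P$. Together with Equation 7, this shows that $F=\zeta^{(L)}+\widehat Y$ satisfies

$$B_y^F(M)=a(\lambda(M))\,b_y(M)+\mathcal E_y(M).\tag{8}$$

Here $\mathcal E_y$ is holomorphic and $O(e^{-cL})$ on a fixed polydisc about $P$. It is zero-sum, and real at real arguments.

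**Step 3: cancel the Taylor expansion.** For each $y$, fix a path $\alpha_y$ from $x_0$ to $y$ and a return path $\alpha_y'$, both of positive $P$-probability. Take both to be empty for $y=x_0$. Define

$$h_Q(y)=\frac{Q(\alpha_y)}{P(\alpha_y)},\qquad G_Q=Q^{1/h_Q},\qquad\Lambda(M)=\prod_yM(\alpha_y\alpha'_y).$$

Then $Q=(G_Q)^{h_Q}$, $G_P=P$, and $Q\mapsto G_Q$ is Lipschitz near $P$. Doob transforms preserve $\Lambda$ and $\lambda$, and $\Lambda(P)>0$. Each entry of $G_Q$ is a constant times a ratio of loop probabilities:

$$G_Q(x,y)=\frac{P(\alpha_y)}{P(\alpha_x)}\cdot\frac{Q(\alpha_x)Q(x,y)Q(\alpha'_y)}{Q(\alpha_y\alpha'_y)}.\tag{9}$$

For an integer $j\ge1$, let $T_y$ be the Taylor polynomial of degree less than $j$ of $\mathcal E_y/\Lambda^j$ at $G_{\widehat P}$. If $\mathcal U$ is small enough, Cauchy's estimates bound the sum of the norms of its monomial coefficients by $C^je^{-cL}$. They also give

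$$\|\mathcal E_y(G_Q)-\Lambda(Q)^jT_y(G_Q)\|\le C^je^{-cL}\|Q-\widehat P\|^j.\tag{10}$$

Take a monomial of degree less than $j$ in the entries of $G_Q$, and multiply it by $\Lambda(Q)^jh_Q(y)$. Every denominator in Equation 9 cancels. Up to a constant of size at most $C^j$, what remains is a product of loop probabilities at $x_0$ and $Q(\alpha_y)$. This is the probability that the episode begins with those loops followed by $\alpha_y$, a path of length at most $Cj$.

A linear combination of the indicators of these prefixes therefore gives a zero-sum statistic $V$ with

$$\mathbb E_QV=\sum_y\Lambda(Q)^jT_y(G_Q)h_Q(y),\qquad\|V\|\le C^je^{-cL}.$$

Take $j=\lfloor c_2L\rfloor$, with $c_2$ small enough that every prefix ends by time $L$ and $C^je^{-cL}\le e^{-cL/2}$. For large $L$ we then have $\|V\|\le\beta q_*/2$.

**Step 4: assemble the stressor.** Set

$$Z=q+\zeta^{(L)}+\widehat Y-V.$$

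The correction $\widehat Y-V$ is known at time $L$, sums to zero, and has norm at most $\beta q_*$. Since $q+\zeta^{(L)}\ge\beta q$, the vector $Z$ is a stressor. Equation 1 with $M=G_Q$, combined with Equations 8 and 10, gives the error bound in Equation 3.

For the gain, condition on $A_L=1$. By Equation 5, the law of the window converges to the stationary $P$-window law as $L\to\infty$ and $\mathcal U$ shrinks. The conditional gain from $\zeta^{(L)}$ thus tends to $(1-\beta)\Gamma$. The correction changes it by at most $\beta$, and episodes with $A_L=0$ contribute nothing. The choice of $\beta$ gives the gain bound. Finally, take the worst constants over the finitely many initial states. □

### A.5 Upper bounds in Theorems 3 and 4

**Joint error.** Use the filter of Appendix A.2 and a conservative center $\widehat P$. Restrict $Q$ and $\widehat P$ to a small ball of radius $2\kappa$ about $P$. Then $\overline Q\in\mathcal U$ and $\|\overline Q-\widehat P\|\le C\|Q-\widehat P\|$. For $t=L+i$, telescoping gives

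$$\mathbb E_Q[\xi_iA_t]=\lambda^t\,\mathbb E_{\overline Q}[\xi_i\,v(x_0)/v(X_t)].$$

By Equation 6, this is at most $D_{\rm time}(Z,\overline Q)+C(1-\lambda)\lambda^L$ in absolute value. Also $D_{\rm joint}\le D_{\rm time}+\sum_i|\mathbb E_Q\xi_iA_{L+i}|$. Using $a(1)=0$ and taking $\kappa$ small, we obtain

$$D_{\rm joint}(Z,Q)\le C\big(|a(\lambda)|+\|Q-\widehat P\|^{cL}+(1-\lambda)\lambda^L\big).\tag{11}$$

**The check.** Given $\ell$ observed transitions, put $m=\lfloor c_0\ell\rfloor$. Accept if three conditions hold:

- no termination occurs;
- each state is left at least $m$ times;
- the empirical kernel $\widehat P$ of the first $m$ departures from each state is within $\kappa$ of $P$.

Hoeffding's inequality for the successor lists gives, for every kernel $Q$,

$$\mathbb P_Q(\text{accept},\ \|\widehat P-Q\|>u)\le2S^2e^{-2mu^2}.\tag{12}$$

A conservative kernel within $\kappa/2$ of $P$ is accepted with probability at least $1-Ce^{-c\ell}$. Together with Equation 3, this gives the claimed power in both cases below.

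**The case $n=0$.** Run the check on the first $\lfloor L/2\rfloor$ transitions of the live episode. On rejection use $q$. On acceptance, apply Proposition 2 from the current state, with center $P$ and lead time $\lceil L/2\rceil$. By the Markov property, each error is at most the acceptance probability times the largest error over restart states.

If $\|Q-P\|>2\kappa$, Equation 12 bounds both errors by $Ce^{-cL}$. Otherwise use Equations 3 and 11. The error is at most $e^{-cL}$ for conservative $Q$, and the time error is at most $Ce^{-c\sqrt L}$ in general. The joint error is at most $C/L$, because $(1-\lambda)\lambda^{L/2}\le2/L$.

**The case $n\ge1$.** Run the check on the audit paths. Return the stressor centered at $\widehat P$ on acceptance, and $q$ otherwise. For $Q$ within $2\kappa$ of $P$ and large $L$, Equation 6 gives

$$\mathbb P_Q(A_H=1)\le\lambda^H(1+C(1-\lambda))\le\lambda^{L/2}.$$

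Its acceptance probability is thus at most $\lambda^{nL/2}$. Combine this with Equation 12. For every $Q$, with probability at least $1-\delta$, either the audit rejects or

$$\|Q-P\|\le2\kappa,\qquad\|Q-\widehat P\|\le C(nL)^{-1/2},\qquad-\log\lambda\le C/(nL).$$

In the latter case $\|Q-\widehat P\|^{cL}\le N^{-cL/4}$. Equation 2 gives $|a(\lambda)|\le4(C/(nJ))^J\le N^{-c\sqrt L}$, and $a(\lambda)=0$ if $Q$ is conservative. Equations 3 and 11 now give all three upper bounds of Theorem 3.

**Theorem 4, part 2.** Let $\|P^\circ-P\|\le\kappa/2$, and drop the no-termination condition from the check. Under $P^\circ$, a path leaves each state before time $H$ with positive probability. Taking $m$ to be a small enough multiple of $n$ makes the acceptance probability tend to one.

Put $\widehat\lambda=\lambda(\widehat P)\le1$ and use the admissible filter $(a_k\widehat\lambda^k)_k$. Its polynomial is $\widehat\lambda^La(\lambda/\widehat\lambda)$. For fixed $L$, this is $O(\|Q-\widehat P\|^J)$ by Equation 2. Equations 3 and 12 give validity at tolerance $O(n^{-J/2}+n^{-cL/2})$, together with the required gain. □

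## B Proofs of the lower bounds

### B.1 Removing the audit data

**Lemma 6.** *Take a prior on admitted kernels, each of whose audit-data laws is within total variation $1/10$ of the target's. Suppose a powerful auditor is valid at tolerance $\epsilon$. Then some fixed stressor has the required gain at the target, error at most $\epsilon$ at the target, and error at most $\epsilon$ on a set of prior mass at least $1/2$.*

*Proof.* Draw the audit data from the target. For each $Q$, the output has the required gain and meets the tolerance at both the target and $Q$ with probability at least $1-3\delta-1/10>1/2$. Average over $Q$ and apply Fubini's theorem. □

For such a stressor and $t=L+i$, define the homogeneous polynomial

$$\mu_{i,y}(M)=\sum_{\omega=(x_0,\dots,x_t),\ x_t=y}\xi_i(\omega)M(\omega).$$

The gain at any kernel $Q$ is at most $\sum_{i,y}|\mu_{i,y}(Q)|$.

The matrices in Equation 4 are kernels, since $\lambda\le h\le1$ implies $\lambda Ph\le h$. They also satisfy $Q_{\lambda,u}\ge\lambda^2P$ entrywise. Coupling one transition at a time bounds the distance between their audit laws and that of $P$ by $nH(1-\lambda^2)$.

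### B.2 The joint contract

Put $\eta=1/(20(n+1)H)$ and $\lambda=1-\eta$, and take $u$ uniform on the cube in Equation 4. Lemma 6 applies. The deviation of the active cell at time $t=L+i$ is

$$\frac{\lambda^t}{h(x_0)}\sum_y\mu_{i,y}(P)\big(1-\eta u(y)\big).$$

The prefactor is at least $1/2$. The affine sum is therefore at most $2\epsilon$ in absolute value on half of the cube. The Remez inequality gives $\eta|\mu_{i,y}(P)|\le C\epsilon$. Summing yields $\gamma\le C(n+1)H\epsilon$. □

### B.3 The time contract

**Lemma 7.** *Fix $r,\theta\in(0,1)$. There is $C_*$ such that the following holds for all large $H$ and $0<\eta\le H^{-1/2}$. Let $\psi(w)=\sum_{k=0}^Hc_ke^{kw}$ have coefficients in $[-1,1]$. Suppose $|\psi|\le(\eta\sqrt H/2)^{C_*\sqrt H}$ on a set $E\subseteq[0,\eta]$ of measure at least $\eta/6$. Then $|c_k|\le\theta r^{-k}$ for all $k$.*

*Proof.* Let $C_1\ge1$ be chosen below. Put $\tau=C_1/\sqrt H$ and $m=\lceil120e^2C_1\sqrt H\rceil$. Let $\psi_m$ be the Taylor polynomial of $\psi$ at zero of degree less than $m$. For complex $|w|\le\tau$,

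$$|\psi(w)-\psi_m(w)|\le2(H+1)(eH|w|/m)^m.$$

The Remez inequality on $[-\tau,\tau]$, followed by Bernstein's lemma with $\varrho=1+\sqrt2$, gives

$$\sup_{|w|\le\tau}|\psi_m|\le(120\tau/\eta)^m\sup_E|\psi_m|.$$

Use the remainder bound both on $E$ and on the disc. By the choice of $m$,

$$\sup_{|w|\le\tau}|\psi|\le(120\tau/\eta)^m\sup_E|\psi|+4(H+1)e^{-m}.$$

Write $x=\eta\sqrt H/2\le1/2$, so that $120\tau/\eta=60C_1/x$. If $C_*$ is large in terms of $C_1$, the right side is at most $e^{-\sqrt H}$. For large $H$, the polynomial $p(z)=\sum_kc_kz^k$ therefore satisfies $|p(z)|\le e^{-\sqrt H}$ whenever $|z-1|\le\tau/2$.

Now take the circle $z=b+(1-b)e^{\mathrm i\vartheta}$ with $b=(1-r)/4$. It passes through $1$ and strictly encloses $\{|z|\le r\}$. On this circle,

$$|p(z)|\le\frac{2}{1-|z|^2}=\frac1{b(1-b)(1-\cos\vartheta)}.$$

The logarithm of the right side is nonnegative and integrable. On the arc $|\vartheta|\le\tau/2$ we have the stronger bound $\log|p|\le-\sqrt H$.

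For points with $|z|\le r$, the Poisson kernel of the circle lies between positive constants depending only on $r$. Subharmonicity of $\log|p|$ gives

$$\sup_{|z|\le r}\log|p(z)|\le C_r-c_r\tau\sqrt H=C_r-c_rC_1.$$

Choose $C_1$ so that this is at most $\log\theta$, and apply Cauchy's estimate. □

*Proof of the lower bound on $\epsilon_{\rm time}$.* Put $\eta=1/(\sqrt H+20nH)$. In Equation 4, take $\lambda=e^{-w}$ with $w$ uniform on $[\eta/2,\eta]$, and take $u$ independently uniform on the cube. Lemma 6 applies, because $nH(1-\lambda^2)\le2nH\eta\le1/10$.

Let $E$ be the set of $w$ for which the resulting stressor meets the tolerance on at least a quarter of the cube. Since the good prior mass is at least $1/2$, the set $E$ has relative measure at least $1/3$. Thus $|E|\ge\eta/6$.

Fix $i$ and put $t=L+i$ and $F=\xi_i$. Define the row vectors

$$d_s(y)=\mathbb E_P[(F_s-F_{s-1})\mathbf 1\{X_s=y\}].$$

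All values of $F_s$ lie in $[-q_i,1-q_i]$, so $|d_s(y)|\le1$. Causality gives $B_y^F(\lambda P)=\sum_{s\le t}\lambda^sd_s(y)$.

For $w\in E$, Equation 1 shows that the affine function

$$u\mapsto\sum_yB_y^F(\lambda P)\big(1-(1-\lambda)u(y)\big)$$

is bounded by $\epsilon$ on a quarter of the cube. Hence $|B_y^F(\lambda P)|\le C\epsilon/\eta$. Multiplying by $e^{tw}\le e^{\sqrt H}$ gives

$$\Big|\sum_{k=0}^td_{t-k}(y)e^{kw}\Big|\le Ce^{\sqrt H}\epsilon/\eta\qquad(w\in E).$$

Suppose $\epsilon\le N^{-C'\sqrt L}$. We have $2/(\eta\sqrt H)=2+40n\sqrt H\le N^C$. So for any fixed $\theta$, Lemma 7 applies with $r=\sqrt\rho$ once $C'$ is large enough. It gives $|d_{t-k}(y)|\le\theta\rho^{-k/2}$.

By the Markov property,

$$\mathbb E_P[\xi_ig_i(X_t)]=\sum_{k=0}^td_{t-k}P^kg_i=(\pi g_i)\,\mathbb E_P\xi_i+\sum_{k=0}^td_{t-k}(P^k-\mathbf 1\pi)g_i.$$

The first term is at most $\epsilon$, because the stressor meets the tolerance at $P$. By Equation 5, the second is at most $C\theta\sum_k\rho^{k/2}$. The total gain is therefore at most $C(\epsilon+\theta)$, with $C$ independent of $\theta$. For small $\theta$ and large $L$ this is below $\gamma$, a contradiction. □

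### B.4 Conservative kernels

Put $\eta=1/(10(1+nH))$. Use the prior $(1-\eta)P+\eta U$, with $U$ uniform on the conservative kernels. Coupling transitions shows that Lemma 6 applies.

In the $S(S-1)$-dimensional space of real matrices with unit row sums, the polynomial $\sum_y\mu_{i,y}$ is then bounded by $\epsilon$ on a set of volume at least $c\eta^{S^2}$. By the Remez inequality, it is bounded by

$$\epsilon'=(C\eta^{-S^2})^H\epsilon$$

on any fixed bounded subset of that space. The subset may include matrices with negative entries.

Choose a real matrix with distinct, nonzero, real eigenvalues whose eigenvectors have no zero entries. Let $\mathcal B$ be a small full-dimensional box around it. Every $M\in\mathcal B$ has real eigenpairs $(\lambda_k,v_k)$, $1\le k\le S$, with $|\lambda_k|$ and $|v_k(y)|$ bounded above and away from zero. Its eigenvector matrix has a uniformly bounded inverse.

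Each Doob transform $\lambda_k^{-1}M^{v_k}$ has unit row sums and bounded entries. Homogeneity and telescoping give

$$\Big|\lambda_k^{-t}\sum_y\mu_{i,y}(M)\frac{v_k(y)}{v_k(x_0)}\Big|\le\epsilon'\qquad(1\le k\le S).$$

Inverting the eigenvector matrix yields $|\mu_{i,y}|\le C^H\epsilon'$ on $\mathcal B$. Apply the Remez inequality again, in a fixed box containing both $\mathcal B$ and $P$, to obtain $|\mu_{i,y}(P)|\le C^H\epsilon'$. Hence $\gamma\le N^{CL}\epsilon$. This completes the proof of Theorem 3. □

### B.5 Proof of Theorem 4, part 1

Let $k=\mathbf 1-P^\circ\mathbf 1$ be the positive vector of termination probabilities, and put $\eta=1/(10\sqrt n)$. For $u$ uniform on the cube, set

$$h=\mathbf 1+\eta(I-P^\circ)^{-1}(ku),\qquad Q=(P^\circ)^h,$$

where $ku$ is the entrywise product. Since $(I-P^\circ)^{-1}$ is nonnegative and maps $k$ to $\mathbf 1$, we have $1\le h\le1+\eta$. The row deficit of $Q$ at $y$ is $k(y)(1+\eta u(y))/h(y)>0$, so $Q$ is a kernel.

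Relative to $P^\circ$, a surviving path has likelihood ratio $h(X_H)/h(x_0)$. A path that terminates from $y$ has ratio $(1+\eta u(y))/h(x_0)$. Both differ from one by at most $\eta$. The Kullback–Leibler divergence for $n$ paths is thus at most $n\eta^2$, and Pinsker's inequality lets us apply Lemma 6.

Write $\mu_i$ for the row vector $(\mu_{i,y}(P^\circ))_y$. The deviation of the active cell is $\mu_ih/h(x_0)$. So the affine function $u\mapsto\mu_ih$ is bounded by $2\epsilon$ on half of the cube. Its slopes are $\eta k(y)\,[\mu_i(I-P^\circ)^{-1}](y)$, and the Remez inequality bounds them by $C\epsilon$. Multiplying by $I-P^\circ$ gives

$$\Delta(Z,P^\circ)\le\sum_{i,y}|\mu_{i,y}(P^\circ)|\le\frac{C\epsilon\sqrt n}{\min_yk(y)}.$$

Any fixed positive gain therefore requires $\epsilon=\Omega(n^{-1/2})$. □
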